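# How Many Expert Annotations Does Fixed-Effects Logistic Regression Need? Thresholds for One, Two, and Three Factors

Claude

*Autonomous unpublished manuscript*

## Abstract

Design-based supervised learning corrects machine-predicted labels with a small sample of expert annotations. Its guarantee treats the number of parameters as fixed. We ask how many expert labels $n$ are needed to recover the fully annotated coefficient of a logistic regression with $p$ fixed effects. We take the worst case over corpora whose linear predictor is bounded in mean square and whose coefficient is well identified.

With one factor, consistency is possible exactly when $n\to\infty$. With two factors, crossed in an arbitrary pattern, it is possible exactly when $\log n/\log\log p\to\infty$, yet any polynomial rate requires $n$ to be a power of $p$. With three factors, $p^{1-o(1)}$ labels are necessary and $n/p\to\infty$ suffices. The lower bounds cover every adaptive sampling design and every estimator. They hold when only the outcome is predicted, at any fixed accuracy below 100%. The two-factor threshold is attained by a recursive design that corrects each step of the fitting algorithm.

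## 1 Introduction

Researchers who label texts with a large language model (LLM) usually want the regression coefficient they would have obtained had experts read every document. Egami, Hinck, Stewart, and Wei (2024) show how to recover it with design-based supervised learning (DSL). Their method uses a random expert sample to correct the moment conditions of a convex estimator, and it places no restriction on prediction errors. One of their applications has fixed effects, and the other is a logistic regression.

Many studies have both features, often with more fixed effects than expert labels. The theory of DSL holds the number of parameters fixed, so it does not cover this case. The question is whether a small expert sample can still stand in for a large one.

For a linear regression with a predicted outcome, it can. The coefficient is linear in the labels. DSL therefore has variance $O(1/n)$ with any number of controls, provided the regressor has residual variance bounded away from zero. We show that changing the link to the logistic changes the answer.

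#### Preview of the Results

The table gives the budgets at which the worst-case mean squared error can tend to zero, under the assumptions of Section 2.2.

| Fixed effects | Sampling design | Budget for consistency |
|---|---|---|
| One factor | independent draws | $n\ge p^{1-o(1)}$ is necessary |
| One factor | any | if and only if $n\to\infty$ |
| Two factors | any | if and only if $\log n/\log\log p\to\infty$ |
| Three factors | any | $n\ge p^{1-o(1)}$ is necessary; $n/p\to\infty$ suffices |

The last two rows are the main contributions. With two factors, a budget smaller than every power of $p$ can suffice on every network, however sparse or poorly connected. No fixed power of $\log p$ suffices. With three factors, no design reduces the budget to $p^{0.99}$, even if the LLM is 99.9% accurate.

#### Related Literature

Prediction-powered inference (Angelopoulos et al. 2023) also corrects convex estimators. It has been extended to imputed covariates (Kluger et al. 2025), adaptive labeling (Zrnic and Candès 2024; Kluger and Bates 2026), and clustered data (Broska and Howes 2026). These extensions do not address a growing number of fixed effects.

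The closest work is Gao, Mao, and Yan (2026). They treat a linear two-way regression on a complete panel by validating rectangles of two units and two dates. Their method removes the fixed effects by double differencing, which needs a linear model and the presence of rectangles. Our setting has neither, and we also prove lower bounds for all procedures. Appendix A credits the tools that we borrow.

#### Roadmap

Section 2 sets up the problem and examines independent sampling. Section 3 states the main theorem, and Section 4 presents the recursive estimator. Section 5 gives practical guidance. Proofs are in Appendices B and C.

## 2 Predicted Labels in Fixed-Effects Logistic Regression

### 2.1 Setup and Quantity of Interest

Document $i\in\{1,\dots,N\}$ has an outcome $y_i\in\{0,1\}$ and a regressor $x_i\in[-1,1]$. It belongs to one known level of each of one, two, or three factors, such as author, outlet, and date. There are at most $p$ levels in total.

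Let $W$ be the matrix of level indicators, and let $P$ be the orthogonal projection onto its column space $\mathcal U$. We write $\operatorname{avg}$ for the average of a vector's coordinates. Vector norms are normalized: $\|v\|_q=(\operatorname{avg}|v|^q)^{1/q}$.

Put $\psi(\eta)=\log(1+e^\eta)$ and $\ell(y,\eta)=\psi(\eta)-y\eta$. The full-data loss and its profile are

$$L(b,u)=\operatorname{avg}\,\ell(y,bx+u),\qquad F(b)=\inf_{u\in\mathcal U}L(b,u).$$

The quantity of interest is the minimizer $\beta$ of $F$.

A *procedure* sees $W$ and predictions $(\widehat x_i,\widehat y_i)\in[-1,1]\times[0,1]$ for every document. It obtains $(x_i,y_i)$ from experts for at most $n$ documents and reports $\widehat\beta$. It may randomize, and each request may depend on earlier answers.

### 2.2 Assumptions

Fix $B\ge3$, $0<\tau\le1/50$, and $0<\varepsilon\le1$. Positive constants $c,C$ depend only on these numbers and may change from line to line.

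**Assumption 1 (Regular Full-Data Fit).** The loss $L$ has a minimizer $(\beta,u^*)$ with $|\beta|\le B$ and $\|\beta x+u^*\|_2\le B$. Moreover, $F(b)-F(\beta)\ge\tau(b-\beta)^2$ whenever $|b-\beta|\le1$.

**Assumption 2 (Prediction Accuracy).** The predictions differ from the expert labels on at most $\varepsilon N$ documents.

We make no assumption about balance, connectivity, or correct specification of the model. Our upper bounds do not use Assumption 2.

Let $\mathcal R_j(n,p)$ be the minimax value of $\mathbb E(\widehat\beta-\beta)^2$. The infimum is over procedures. The supremum is over corpora of any size that have $j$ factors, have at most $p$ levels, and satisfy both assumptions.

### 2.3 Current Practice: Sampling Documents Independently

The usual design selects documents independently, with probabilities $\pi_i$ determined by the observed data. This design already fails with one factor.

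**Proposition 1.** *For every $\gamma>0$ there is $c_\gamma>0$ such that the following holds for all large $p$. Suppose documents are selected independently with $\sum_i\pi_i\le p^{1-\gamma}$. Then every estimator has worst-case mean squared error at least $c_\gamma$ over one-factor corpora satisfying Assumptions 1 and 2.*

## 3 The Required Number of Expert Annotations

### 3.1 Main Result

**Theorem 1.** *Let $n\ge3$ and $p\ge16$.*

*(a) For $j=1,2,3$ we have $\mathcal R_j(n,p)\ge c/n^2$. With one factor, $\mathcal R_1(n,p)\le Cn^{-1/4}\log n$.*

*(b) With two factors,*
$$\mathcal R_2(n,p)\le C\,\frac{\log\log p+\log\log n}{\log n}.$$
*If $r=\log p/\log n$ exceeds a sufficiently large constant, then*
$$\mathcal R_2(n,p)\ge c\,n^{-C/\log r}.$$

*(c) For every $\gamma>0$ there is $c_\gamma>0$ such that, for all large $p$,*
$$\mathcal R_3(n,p)\ge c_\gamma\qquad\text{whenever }n\le p^{1-\gamma}.$$
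*Conversely, $\mathcal R_3(n,p)\le C\sqrt{p/n}$.*

*All lower bounds hold even when $x$ is observed for every document.*

Part (a) and the upper bound in (c) are elementary benchmarks. The substance lies in part (b) and the lower bound in (c).

**Corollary 1.** *Along any sequence of pairs $n\ge3$, $p\ge16$:*

1. *$\mathcal R_1\to0$ if and only if $n\to\infty$.*
2. *$\mathcal R_2\to0$ if and only if $\log n/\log\log p\to\infty$.*
3. *If $n\to\infty$ and $\mathcal R_2=O(n^{-a})$ for some $a>0$, then eventually $n\ge p^{c(a)}$ for some $c(a)>0$.*
4. *$\mathcal R_3\to0$ if $n/p\to\infty$, and only if $\liminf\log n/\log p\ge1$.*

### 3.2 Building Intuition

A two-factor design is a network whose vertices are levels and whose edges are documents. On every such network, the absolute row sums of $P$ are polylogarithmic in mean square. One step of gradient descent can therefore be approximated at a typical document from polylogarithmically many others. Repeating this gives the upper bound.

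The repetition cannot be avoided. A logistic network responds differently to the same labels placed in series and in parallel, and the two placements can be made hard to tell apart. This construction can be nested. Each layer multiplies the number of labels required while shrinking the signal by only a constant factor.

Three factors can encode addition, so the fixed effects can compute a Hadamard transform of the labels. The coefficient then depends on a nonlinear summary of that transform. A small expert sample reveals only finitely many of its moments, and these do not determine the summary.

## 4 Recursive Design-based Supervised Learning

### 4.1 Overview

For fixed $b$, gradient descent fits the fixed effects by

$$u_0=0,\qquad u_{s+1}=u_s-4P\{\psi'(bx+u_s)-y\}.\tag{1}$$

We apply a design-based correction to each multiplication by $P$. Put $\Lambda_i=\sum_j|P_{ij}|$ and $\Lambda=\max\{1,\|(\Lambda_i)_i\|_2\}$. Choose an integer $k\ge1$ and set $M=\lceil k^8\Lambda^2\rceil$. Let $b$ range over $\lceil2Bk\rceil+1$ equally spaced points from $-B$ to $B$.

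> **Recursive DSL Estimator**
>
> **Step 1:** For each $b$, run (1) on the predicted labels. Record the residual vectors $\widehat r_s\in[-1,1]^N$ that appear in braces.
>
> **Step 2:** Draw $M$ root documents uniformly and independently. Grow a tree of depth $k$ below each. A node holding document $i$ receives $M$ independent children, drawn with probabilities $|P_{ij}|/\Lambda_i$. Send all sampled documents to experts.
>
> **Step 3:** Work upward from the leaves. At a node of height $t$ holding document $i$, set $\widetilde u_0=0$ and, for $s<t$,
> $$\widetilde u_{s+1}=\widetilde u_s-4\Big[(P\widehat r_s)_i+\frac{\Lambda_i}{M}\sum_{l=1}^M\operatorname{sign}(P_{ij_l})\big(\widetilde r_s^{\,(l)}-\widehat r_s(j_l)\big)\Big].$$
> Here child $l$ holds document $j_l$ and reports $\widetilde r_s^{\,(l)}$. The node itself reports $\widetilde r_s=\psi'(bx_i+\widetilde u_s)-y_i$ for $s\le t$.
>
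> **Step 4:** Return the $b$ that minimizes the average of $\ell(y_i,bx_i+\widetilde u_k)$ over the roots.

The sample depends only on $W$, so it can be drawn before any annotation takes place.

### 4.2 Guarantee

**Proposition 2.** *Under Assumption 1, the recursive estimator uses at most $(2k\Lambda)^{16k}$ expert labels and has mean squared error at most $C/k$. In every two-factor design, $\Lambda\le C\log^2p$.*

## 5 Practical Guide

### 5.1 Choosing the Model and the Sample

When fixed effects greatly outnumber expert labels, documents that share levels should be annotated together. Proposition 1 shows that no estimator can make up for independent sampling.

The specification also belongs in the annotation budget. With a predicted outcome and three factors, a linear probability model needs a budget that does not grow with $p$. A logistic model can need nearly $p$ labels. Raising the LLM's accuracy to any fixed level below 100% does not move the thresholds.

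### 5.2 Limitations

The lower bounds are worst-case statements about specially constructed corpora, in which $N$ may be much larger than $p$. A particular study can be far easier. The recursive estimator establishes the two-factor threshold, but its constants are too large for routine use.

We determine that threshold exactly, but not the rate of convergence beyond it. With three factors, a factor $p^{o(1)}$ in the budget remains open. Assumption 1 excludes perfect separation. Finally, our target is the fully annotated estimate, including any incidental parameter bias that it has.

## 6 Concluding Remarks

Knowing the sampling probabilities removes the need to model prediction errors. It does not ensure that a small expert sample is enough. In logistic regression with two factors, a budget subpolynomial in $p$ can give consistency on every network, although root-$n$ accuracy needs a polynomial budget. With three factors, consistency itself needs a nearly linear budget.

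---

# Appendix

## A Connection to Literature

Besides textbook inequalities, we use one external theorem.

**Localization theorem** (Schild, Rao, and Srivastava 2018, Theorem 1.5). *Take a weighted graph on $p$ vertices, with signed incidence matrix $D$ and diagonal weight matrix $\Omega$. Let $\Pi$ be the orthogonal projection onto the column space of $\Omega^{1/2}D$. Then the matrix $(|\Pi_{ij}|)$ has operator norm $O(\log^2p)$.*

Gurel-Gurevich, Nachmias, and Sachdeva (2026) improve the bound to $2\log p$. Either version suffices here.

Several ideas in the proofs come from elsewhere:

- Simulating a few rounds of an iterative algorithm locally follows Parnas and Ron (2007).
- The simulation in Lemma 3 adapts the conflict argument of Gavinsky et al. (2019).
- Moment matching follows Lepski, Nemirovski, and Spokoiny (1999) and Cai and Low (2011).
- Hiding information behind a Hadamard transform is the idea of Forrelation (Aaronson and Ambainis 2018). Its iterated version has nearly linear query complexity (Bansal and Sinha 2021).
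- Encoding general linear relations in a restricted system is in the spirit of Kyng and Zhang (2017).
- Inequality (4) is a Kashin embedding, tensorized as in Indyk and Szarek (2010).

## B Upper Bounds

Convexity and Assumption 1 give $F(b)-F(\beta)\ge\tau(b-\beta)^2/(2B)$ for $|b|\le B$. It therefore suffices to bound $\mathbb E\{F(\widehat\beta)-F(\beta)\}$. We also have $\|u^*\|_2\le2B$. The loss $\ell(y,\cdot)$ is 1-Lipschitz, with second derivative in $[0,1/4]$.

### B.1 Proof of Proposition 2

The trees contain at most $2M^{k+1}\le(2k\Lambda)^{16k}$ nodes. Fix a grid point $b$.

**Exact iteration.** Smoothness and convexity give
$$L(b,u_{s+1})-L(b,u^*)\le\big(\|u_s-u^*\|_2^2-\|u_{s+1}-u^*\|_2^2\big)/8.$$
The losses $L(b,u_s)$ do not increase, so summing over $s$ yields
$$F(b)\le L(b,u_k)\le F(\beta)+|b-\beta|+B^2/(2k).\tag{2}$$

**Sampled iteration.** By induction, the law of $\widetilde u_s$ at a node holding document $i$ is the same at every height $t\ge s$. Let $\bar u_s(i)$ and $\bar r_s(i)$ be the means of $\widetilde u_s$ and $\widetilde r_s$. Taking expectations in Step 3 gives $\bar u_{s+1}=\bar u_s-4P\bar r_s$. Hence $\bar u_s\in\mathcal U$ and $\|\bar u_k\|_2\le4k$.

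The random part of each increment is $4\Lambda_i$ times an average of $M$ independent terms bounded by 2. For $s\le k$, the standard deviation of $\widetilde u_s$ is thus at most $8k\Lambda_i/\sqrt M$. The vector of standard deviations has $\|\cdot\|_2$ norm at most $8/k^3$, so
$$\|\bar r_s-\{\psi'(bx+\bar u_s)-y\}\|_2\le2/k^3.$$
The update map in (1) is nonexpansive on $\mathcal U$, because its Jacobian there lies between $0$ and $I$. Therefore $\|\bar u_k-u_k\|_2\le8/k^2$.

**Selection.** The average in Step 4 consequently has mean within $16/k^2$ of $L(b,u_k)$. Its standard deviation is at most $Ck/\sqrt M$, since $0\le\ell(y,\eta)\le\log2+|\eta|$. Summing over the $O(k)$ grid points, the expected maximal error is at most $C/k$. With (2), this gives $\mathbb E\{F(\widehat\beta)-F(\beta)\}\le C/k$.

**Two factors.** Negating the columns of the second factor turns $W$ into the signed incidence matrix of a multigraph. Merging parallel edges into one weighted edge leaves the operator norm of $(|P_{ij}|)$ unchanged. Apply the localization theorem to each component and multiply by the all-ones vector. This gives $\Lambda\le C\log^2p$. ∎

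### B.2 The Elementary Benchmarks

**One factor.** Let $m=\lfloor\sqrt n\rfloor$. Draw $m$ levels with probability proportional to size, and draw $m$ documents uniformly from each, all with replacement. For each sampled level, minimize its empirical loss over intercepts $|\alpha|\le B+\log m$. Let $\widehat F(b)$ be the average of these minima.

Restricting the intercept costs at most $1/m$, because $\log(1+e^{-\eta})\le e^{-\eta}$. Symmetrization and contraction bound the expected within-level error, uniformly in $b$ and $\alpha$, by $C(1+\log m)/\sqrt m$.

Each level's profile is 1-Lipschitz and lies in $[0,\log2]$ at $b=0$. Writing it as its value at zero plus the integral of its derivative bounds the expected uniform between-level error by $(1+2B)/\sqrt m$. Minimizing $\widehat F$ over $[-B,B]$ proves the upper bound in (a).

**Any controls.** Draw $n$ documents uniformly with replacement. Minimize their average loss over $|b|\le B$ and $u\in\mathcal U$ with $\|u\|_2\le2B$. Since $\operatorname{tr}P\le p$, Cauchy–Schwarz bounds the Rademacher complexity of these linear predictors by $B/\sqrt n+2B\sqrt{p/n}$. Symmetrization and contraction give expected excess loss at most $C\sqrt{p/n}$. This is the upper bound in (c). ∎

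## C Lower Bounds

### C.1 Embedding a Hard Block

A *block* is a set of documents with its own levels and known regressors. Let $G(b)$ be its profiled average loss. The function $G$ is convex and 1-Lipschitz. Also, $G(b)-b^2/8$ is concave, as an infimum of concave functions. Hence $G'$ exists and is $\frac14$-Lipschitz, and the same is true of $F'$. When the infimum is attained at linear predictor $\eta$, we have $G'(b)=\operatorname{avg}\,x\{\psi'(\eta)-y\}$.

Fix $t\in[0,1]$, $g\in[-1,1]$, $d\in(0,1]$, and $K\ge1$. Call the block's outcome vector *good for* $z\in\{0,1\}$ if:

- for all $|b|\le2$, the infimum defining $G(b)$ is attained with $\|\eta\|_2\le K$; and
- $(2z-1)\{G'(t)-g\}\ge d$.

**Lemma 1.** *One can add documents with known labels, using one new level per factor, and fix all predictions, so that the following holds. Suppose that, for $z=0,1$, a distribution $\mathbb P_z$ produces outcomes good for $z$ with probability at least $0.9$. If a procedure's outputs under $\mathbb P_0$ and $\mathbb P_1$ have total variation distance at most $1/2$, then its worst-case mean squared error is at least $cd^2/K^4$.*

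**Proof.** Let the block make up a rational fraction $\lambda$ of the corpus, where $\lambda$ lies between $\min\{\varepsilon,1/50,K^{-2}\}$ and half that number. Predict $\widehat y=0$ on the block and predict everything else correctly. Assumption 2 then holds.

Half of the added documents have $x=1$ and success fraction $q$. The other half have $x=-1$ and success fraction $1-q$. By symmetry their fitted intercept is zero, so
$$F(b)=(1-\lambda)\{\psi(b)-qb\}+\lambda G(b).$$
Choose a rational $q$ within $\lambda d/2$ of $\psi'(t)+\lambda g/(1-\lambda)$. If necessary, replicate the block so that all counts are integers. Replication reveals nothing new.

We have $q\in[0.46,0.77]$, so $F'(-2)<0<F'(2)$ and $|\beta|<2$. Since $\psi''\ge0.045$ on $[-3,3]$, the growth condition holds with constant $1/50$. For good outcomes, the mean squared linear predictor is at most $4+\lambda K^2\le5$. Thus Assumption 1 holds.

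Outcomes good for $1$ give $F'(t)\ge\lambda d/2$, and hence $\beta\le t-2\lambda d$. Outcomes good for $0$ give $\beta\ge t+2\lambda d$. The total variation bound implies $\mathbb P_0(\widehat\beta<t)+\mathbb P_1(\widehat\beta\ge t)\ge1/2$. For some $z$, therefore, with probability at least $0.15$ the outcomes are good and the error is at least $2\lambda d$. ∎

**The lower bound in (a).** Use one large group, split equally between $x=\pm1$, with independent outcomes of mean $1/2-zx/(10n)$. As the group grows, $G'(0)$ tends in probability to $z/(10n)$, and the fitted values stay bounded. The total variation distance is at most $1/10$. Lemma 1 gives the bound $c/n^2$. ∎

### C.2 Proof of Proposition 1

Consider a group split equally between $x=\pm1$, with success fraction $\theta$ in each half. At $b=1$, its fitted probabilities are $\theta\pm h(\theta)$ and have odds ratio $e^2$. Its profile derivative is
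$$h(\theta)=\tfrac12\Big\{\coth1-\sqrt{\coth^21-4\theta(1-\theta)}\Big\}.$$

Fix an integer $k>1/\gamma$. The function $h$ is not a polynomial on $[1/4,3/4]$. Some finitely supported signed measure there thus annihilates all polynomials of degree at most $k$ but not $h$. Its normalized positive and negative parts give distributions $\mu_0,\mu_1$ with $k$ equal moments and $\int h\,d\mu_1>\int h\,d\mu_0$.

Take $2\lfloor(p-1)/2\rfloor$ large groups of equal size. Call the half with the smallest total selection probability *light*. Each light group has total at most $3n/p$, where $n=p^{1-\gamma}$. Draw $\theta$ independently from $\mu_z$ in each light group, and set $\theta=1/2$ in the others. Given $\theta$, draw outcomes independently from Bernoulli$(\theta)$.

By the law of large numbers, the outcomes are good for $z$ with probability tending to one. Here $t=1$, and $g,d,K$ depend only on $k$. In particular, the data observed before sampling do not depend on which groups are light.

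If no light group contributes more than $k$ sampled documents, the answers have the same law for both values of $z$. The complementary event has probability at most $p(3n/p)^{k+1}\to0$. Apply Lemma 1. ∎

### C.3 Two Factors

Write $\rho(\eta)=\psi(\eta)-\eta/2$. This even function is the average loss in a cell with equally many successes and failures.

#### C.3.1 Links and Networks

A *link* joins two levels of the first factor through a private level of the second. It has two cells, each containing four documents with $x=0$. In a link of *type* $z\in\{0,1\}$, the first $z+1$ documents of each cell are successes.

The link's *voltage* $V$ is the difference between its two linear predictors. At the optimal private effect, $\operatorname{logit}\{(z+1)/4\}$ lies between these predictors. Both are therefore at most $|V|+\log3$ in absolute value.

We build two-terminal networks by joining networks of identical shape in series or in parallel. A network's *length* is the number of links on each directed path between its terminals. Let $\Phi(t)$ be its minimal average loss when the terminal effects differ by $t$ times its length. We call $t$ the network's voltage.

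- Joining in parallel averages the functions $\Phi$.
- Joining in series gives $\min\{\operatorname{avg}_j\Phi_j(t_j):\operatorname{avg}_jt_j=t\}$.

Every $\Phi$ is even, strictly convex, differentiable, and coercive. These properties hold for links and are preserved by both operations.

Replacing $\psi(\eta)$ by $\max(\eta,0)$ lowers each loss by at most $\log2$. Consequently,
$$0\le\Phi(t)-\sigma|t|\le\log2,\tag{3}$$
where $\sigma$ is the network's *slope*. A link of type $z$ has slope $(z+1)/8$. Parallel joining averages slopes, and series joining takes their minimum.

#### C.3.2 The Nested Construction

Fix an even $R\ge4$. A *frame* is a recursion of depth $R^2$. Each piece consists of two parts in series, and each part consists of two smaller pieces in parallel. Each bottom piece consists of $R$ *slots* in parallel.

Bottom pieces are indexed by words $w=(w_1,\dots,w_{R^2})$. The letter $w_l=(w_l^0,w_l^1)\in\{0,1\}^2$ records the series choice and then the parallel choice.

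To label a frame of type $z$, draw an independent uniform sign $\xi_\nu$ for each proper prefix $\nu$. Also draw an independent uniform permutation $\pi_w$ of $\{1,\dots,R\}$ for each word $w$. Put
$$S_z(w)=\sum_{l=1}^{R^2}\xi_{w_1\cdots w_{l-1}}(-1)^{w_l^z},$$
and give slot $(w,a)$ the type $\mathbf 1\{\pi_w(a)\le R/2+S_z(w)\}$.

A stage-0 network is a link. A stage-$k$ network is a frame whose slots hold stage-$(k-1)$ networks, labeled independently given their types.

**Lemma 2.** *The function $\Phi$ of a stage-$k$ network depends only on its type. The slopes of types 0 and 1 are $1/8$ and $(1+2^{-k})/8$. At voltage $t$, the optimal voltage of every link is at most $11^k|t|$ in absolute value.*

**Proof.** We use induction on $k$. Let $\phi_0,\phi_1$ be the functions of the two slot types. A bottom piece has function $\phi_\theta=(1-\theta)\phi_0+\theta\phi_1$, where $\theta$ is $1/2+S_z(w)/R$ clipped to $[0,1]$.

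For uniform $w$, the variable $S_z(w)$ is a sum of $R^2$ independent signs. Hence $\theta$ is symmetric about $1/2$. By the Paley–Zygmund inequality, each of the values $\theta=0$ and $\theta=1$ has probability at least $3/32$. Working upward, the function of any piece depends only on its depth and the partial sum of $S_z$ at that piece.

For $z=1$, any two parts joined in series have the same function. Every slot therefore has voltage $t$, and $\Phi=\phi_{1/2}$. The new slope is the average of the two old slopes.

For $z=0$, any two pieces joined in parallel have the same function. Thus
$$\Phi(t)=\min\{\mathbb E\,\phi_\theta(t_\theta):\mathbb E\,t_\theta=t\},$$
and the new slope is the smaller old slope. At the minimum, all derivatives $\phi_\theta'(t_\theta)$ are equal. It follows that every $t_\theta$ has the sign of $t$ and lies between $t_0$ and $t_1$. Hence $|t_\theta|\le(32/3)|t|\le11|t|$. ∎

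**Lemma 3.** *For any procedure using $n$ labels, the outputs under the two types of stage-$k$ network have total variation distance at most $n(5/\sqrt R)^k$.*

**Proof.** Call a procedure a *$j$-reader* if it accesses the outcomes only by asking for the types of stage-$j$ subnetworks. The given procedure can be run as a 0-reader with at most $n$ reads. We show that a $(j-1)$-reader making $q$ distinct reads in expectation can be simulated by a $j$-reader making at most $5q/\sqrt R$.

For each frame, the simulator maintains two candidate labelings, one for each type $z$, and generates them as needed. Suppose a requested word is the first to pass through prefix $\nu$, and its next letter is $(a^0,a^1)$. The simulator draws a uniform sign $\zeta$ and sets $\xi_\nu=\zeta(-1)^{a^z}$ in candidate $z$. Both candidates share the permutations, whose values are also drawn as needed. Each candidate has the correct law for its type.

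If the candidates agree on the requested slot, the simulator returns the common answer. Otherwise it reads the frame's type and returns the answer of that candidate. The simulation is exact.

Consider the $l$th distinct slot requested in a frame. The two sums $S_0(w)$ and $S_1(w)$ can have different summands only at prefixes where $w$ departs from an earlier requested word. There are at most $l-1$ such prefixes, so $|S_0(w)-S_1(w)|\le2(l-1)$.

Given the past and the signs, the new permutation value is uniform on at least $R-l+1$ values. For $l\le\sqrt R$, the conditional probability of disagreement is therefore at most $2\sqrt R/(R-\sqrt R)\le4/\sqrt R$. The expected number of frames receiving more than $\sqrt R$ requests is at most $q/\sqrt R$. This proves the claim.

After $k$ repetitions, we have a procedure that reads the top type with probability at most $n(5/\sqrt R)^k$. Until it does so, its behavior is the same for both types. ∎

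#### C.3.3 From Slopes to the Coefficient

Put $A=2^{k+6}$. Close the stage-$k$ network into a loop with a chain of known type-1 links, $A$ times as long as the network. Replicate the chain's documents equally, so that it has $9A$ times as many documents as the network. Set $x=1$ in the first cell of each chain link.

A chain link has loss $f(V)=\rho(V/2)$. If the network has voltage $t$, the chain has average voltage $b-t/A$. Thus the block of type $z$ has profile
$$G_z(b)=\frac1{1+9A}\min_t\{\Phi_z(t)+9Af(b-t/A)\}.$$

Let $\sigma_z$ be the slope in Lemma 2, and put $M_z(b)=\min_v\{\sigma_z|v|+9f(b-v)\}$. By (3),
$$0\le(1+9A)G_z(b)-AM_z(b)\le\log2.$$
We have $M_1(0)=M_0(0)$. Since $9f'(1/2)=\frac94\tanh\frac18>\frac14\ge\sigma_1$, the minimizer defining $M_1(1)$ is at least $1/2$. Hence $M_1(1)-M_0(1)\ge2^{-k-4}$.

It follows that $G_1-G_0$ increases by at least $(4-2\log2)/(1+9A)\ge1/(5A)$ between $0$ and $1$. At some point of $[0,1]$, therefore, $G_1'-G_0'\ge1/(5A)$.

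For $|b|\le2$, the optimal $t/A$ lies between $0$ and $b$. Lemma 2 then bounds all linear predictors by $K=C\,22^k$. The network has $(R\,4^{R^2})^k$ links, so the whole corpus has at most $\exp(C_1kR^2)$ levels for an absolute constant $C_1$. Lemmas 1 and 3, with $d=1/(10A)$, give
$$\mathcal R_2(n,p)\ge c\,C^{-k}\quad\text{if }2n\le(\sqrt R/5)^k\text{ and }C_1kR^2\le\log p.$$

Now suppose $r=\log p/\log n$ is large. Take the largest even $R$ with $3C_1R^2\le r$, and set $k=\lceil\log(2n)/\log(\sqrt R/5)\rceil$. Then $k\le3\log n$, so both conditions hold. Also $k\le1+C\log n/\log r$. This proves the lower bound in (b). ∎

### C.4 Three Factors

Fix an integer $k$ with $2/(k+1)<\gamma$. Let $m=D^k$, where $D$ is a large power of 4. Constants in this subsection may depend on $k$ but not on $m$.

#### C.4.1 Ingredients

**Two matrices.** Let $H$ be the $m\times m$ Sylvester–Hadamard matrix divided by $\sqrt m$. It is symmetric and orthogonal.

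For a large absolute integer $C_0$, there is a $C_0D\times D$ sign matrix $T$ such that $\|Ta\|_1/\sqrt D$ and $\|Ta\|_2/\sqrt D$ are both within absolute constant factors of $\|a\|_2$ for all $a$. A random sign matrix works. Khintchine's inequality bounds the mean of the first quantity from below, and symmetrization and contraction bound its uniform deviation by $O(C_0^{-1/2})\|a\|_2$. The standard operator norm bound handles the second. By changing row signs, we take the first column to be positive.

Put $U=(T/\sqrt D)^{\otimes k}$. Apply the bounds one tensor coordinate at a time, using Minkowski's inequality for the lower bound. For a constant $\Gamma\ge1$, this gives
$$\Gamma^{-1}\|a\|_2\le\|Ua\|_1\le\|Ua\|_2\le\Gamma\|a\|_2.\tag{4}$$
The matrix $H$ will hide the signal. The matrix $U$ will keep the fit bounded in mean square.

**Two distributions.** Define
$$J_b(v)=\tfrac12\{\rho(v+b)+\rho(v-b)\},\qquad\chi(v)=\partial_bJ_b(v)\big|_{b=1}.$$
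The function $\chi$ is even, Lipschitz, analytic, and positive, and it vanishes at infinity. It is therefore not a polynomial on $[-1,1]$. As in C.2, there are distributions $\mu_0,\mu_1$ on $[-1,1]$ with $2k$ equal moments and
$$\int\chi\,d\mu_1-\int\chi\,d\mu_0=4d_0>0.$$
Symmetrizing preserves these properties, so we take both to be symmetric.

Under hypothesis $z$, draw $Y_1,\dots,Y_m$ independently from $\mu_z$. Put $X=HY$ and $O=X+\varsigma\xi$, where $\xi$ is an independent standard Gaussian vector. Obtain $a^\circ$ by rounding each $O_j$ to a finite grid on which $\psi'$ is rational.

We have $\mathbb EX_j^4\le3$. For any $\zeta\in(0,1)$, we can thus choose $\varsigma>0$ and the grid, independently of $m$, so that $\mathbb E\|a^\circ-X\|_2^2\le\zeta^2/100$.

The variables $J_1'(Y_i)$ are independent, centered, and bounded by $1/2$. Hence $\mathbb E\|HJ_1'(Y)\|_4^4\le3/16$. For large $m$, with probability at least $0.9$,
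$$\|a^\circ-X\|_2\le\zeta,\qquad\|HJ_1'(Y)\|_4\le2,\qquad\Big|\operatorname{avg}\chi(Y)-\int\chi\,d\mu_z\Big|\le d_0/2.\tag{5}$$
On this event, $\|a^\circ\|_2\le2$.

**Lemma 4.** *For procedures that read at most $n\le m^{1-1/k}$ coordinates of $O$ adaptively, the total variation distance between the two hypotheses tends to zero uniformly.*

**Proof.** Change the law of one $Y_i$ at a time, and condition on the other coordinates of $Y$. Every entry of $H$ is $\pm m^{-1/2}$. After a known shift and sign change, each new coordinate read is therefore a fresh $\mathcal N(Y_i/\sqrt m,\varsigma^2)$ observation.

The $n$ observations have a sufficient statistic with law $\mathcal N(sY_i,1)$, where $s=\sqrt{n/m}/\varsigma$. Its mixture density relative to $\mathcal N(0,1)$ is $\sum_ls^l\,\mathbb E[Y_i^l]\,\mathrm{He}_l/l!$, where $\mathrm{He}_l$ are the Hermite polynomials. For $s\le1$, orthogonality and the equal moments bound the effect of one change by
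$$\Big(\sum_{l>2k}s^{2l}/l!\Big)^{1/2}\le s^{2k+1}.$$
The total is at most $ms^{2k+1}\le\varsigma^{-2k-1}m^{-1/(2k)}\to0$. ∎

#### C.4.2 Computing with Fixed Effects

Normalize one reference level in each of the first two factors to zero. Call the effects of the third factor *wires*. A cell that uses both reference levels has a single wire as its fixed effect.

A *gate* on wires $w_1,w_2,w_3$ has private effects $\alpha,\alpha'$ in the first two factors. It has three cells of equal size, each with $x=0$ and success fraction $1/2$. Their predictors are
$$\alpha+w_1,\qquad\alpha'+w_2,\qquad\alpha+\alpha'+w_3.$$
Let $e=w_1+w_2-w_3$ be the gate's *error*. At the optimal $\alpha,\alpha'$, all three predictors have absolute value $|e|/3$, and the average loss is $\rho(e/3)$. At zero error, a gate can define a new wire as a sum or a difference. With $w_1=w_2$, it can define a double or a half.

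Starting from input wires $a_1,\dots,a_m$, build the following program.

1. Double each input $h$ times.
2. Apply the sign matrices $\sqrt mH$ and $\sqrt mU$, one tensor coordinate at a time.
3. Halve each result $h+\log_2\sqrt m$ times.

The middle step uses $O(Dm)$ gates. Each of their errors enters each result of that step with coefficient $0$ or $\pm1$. Choose $h=O(\log m)$ so that $2^h$ exceeds the number of these gates.

Call the output vectors $v$ and $v'$. When all errors vanish, they equal $Ha$ and $Ua$. The inputs and gate errors together form a linear coordinate system for all wires. The design has $O(m^{1+1/k})$ levels.

Take rational constants $Q\ge12$ and $\kappa,\omega\in(0,1)$, to be chosen below. Assign documents in proportion to the following weights.

| Component | Weight | Average loss |
|---|---|---|
| Input $a_j$, with $x=0$ | $1/m$ | $\ell(\psi'(a_j^\circ),a_j)$ |
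| Output $v_i$, with $x=\pm1$ equally often | $\omega/m$ | $J_b(v_i)$ |
| Output $v_i'$, with $x=0$ | $\omega\kappa/(C_0^km)$ | $\rho(v_i')$ |
| The $s$th doubling gate of an input | $Q2^{-s}/m$ | $\rho(e/3)$ |
| A middle gate | $Q2^{-h}$ | $\rho(e/3)$ |
| The $s$th halving gate, counted back from an output | $Q2^{-s}\times$ that output's weight | $\rho(e/3)$ |

Input cell $j$ has success fraction $\psi'(a_j^\circ)$, with its successes listed first. All other cells have known outcomes and success fraction $1/2$ at each value of $x$. An expert label is thus a function of at most one coordinate of $O$. The total weight $Z$ lies in $[1,3+4Q]$.

#### C.4.3 The Full-Data Fit

Assume (5) and fix $|b|\le2$. The objective is coercive in the inputs and errors, so it has a minimizer.

**Gate errors are small.** Let $\Theta$ be the total weighted loss of the output cells. We claim that $|\partial\Theta/\partial e|$ is at most $1/Q$ times the gate's weight.

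For middle and halving gates, this follows from $|\rho'|\le1/2$. For the $s$th doubling gate of input $j$, we have $\partial\Theta/\partial e=-2^{-s}\,\partial\Theta/\partial a_j$. The first-order condition for $a_j$ gives $|\partial\Theta/\partial a_j|\le1/m$, which proves the claim.

The first-order condition for $e$ now gives $|\rho'(e/3)|\le3/Q\le1/4$. Since $\rho'(\eta)=\frac12\tanh(\eta/2)$, it follows that $|e|\le40/Q$. Summing the effects of all errors,
$$v=H(a+a')+r,\qquad v'=U(a+a')+r',\tag{6}$$
where the entries of $a'$ are bounded by $40/Q$ and those of $r,r'$ by $80/Q$.

**The fit is bounded.** Put $\Delta=a-a^\circ$. Let $\mathcal D\ge0$ be the excess of the input loss at $a$ over its value at $a^\circ$. Comparing the minimizer with inputs $a^\circ$ and zero errors gives
$$\mathcal D/\omega+\operatorname{avg}J_b(v)+\kappa\operatorname{avg}\rho(v')\le\operatorname{avg}J_b(Ha^\circ)+2\Gamma\kappa\le5\Gamma.\tag{7}$$
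Because $\rho(\eta)\ge|\eta|/2$, equations (4), (6), and (7) imply $\|a\|_2+\|\Delta\|_2\le C\Gamma^2/\kappa$. With (6) and the bound on gate errors, the block satisfies $\|\eta\|_2\le K$ for a constant $K$ independent of $m$.

The grid is finite, so $\mathcal D\ge c'\operatorname{avg}\min(\Delta^2,|\Delta|)$ for some $c'>0$ depending only on the grid. By (7), $\|\Delta\|_1\to0$ as $\omega\to0$, uniformly in $m$.

**The outputs track $Y$.** Take $b=1$. By (5) and (6), $\|v-Y-H\Delta\|_2\le\zeta+120/Q$. Hölder's inequality gives
$$\big|\operatorname{avg}\,J_1'(Y)\,H\Delta\big|\le\|HJ_1'(Y)\|_4\|\Delta\|_{4/3}\le2\sqrt{\|\Delta\|_1\|\Delta\|_2}.$$
Combining these bounds with (7) and $|J_1'|\le1/2$,
$$\operatorname{avg}\{J_1(v)-J_1(Y)-J_1'(Y)(v-Y)\}\le\zeta+2\Gamma\kappa+\frac{60}Q+2\sqrt{\|\Delta\|_1\|\Delta\|_2}.$$
Since $|Y_i|\le1$, the left side is at least an absolute constant times $\operatorname{avg}\min\{(v-Y)^2,|v-Y|\}$.

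First choose $\zeta$, $\kappa$, and $1/Q$ small. Then choose $\varsigma$ and the grid. Finally, choose $\omega$ small. This makes $\|v-Y\|_1$ small enough that $|\operatorname{avg}\chi(v)-\operatorname{avg}\chi(Y)|\le d_0/2$, uniformly in $m$.

**Conclusion.** We have $G'(1)=(\omega/Z)\operatorname{avg}\chi(v)$. On the event (5), the outcomes are therefore good for $z$ with
$$t=1,\qquad g=\frac\omega{2Z}\int\chi\,d(\mu_0+\mu_1),\qquad d=\frac{\omega d_0}{3+4Q}.$$
Lemmas 1 and 4 bound the risk below by a positive constant whenever $n\le m^{1-1/k}$.

Given a large $p$, take the largest power of 4 for $D$ such that the design has at most $p$ levels. Then $m^{1-1/k}\ge c_k\,p^{(k-1)/(k+1)}\ge p^{1-\gamma}$. This proves the lower bound in (c). ∎

### C.5 Completing Theorem 1 and Corollary 1

For the upper bound in (b), apply Proposition 2 with the largest $k$ such that $(2k\Lambda)^{16k}\le n$. Then $k+1\ge c\log n/(\log\log p+\log\log n)$. If no $k\ge1$ qualifies, the claimed bound holds for $\widehat\beta=0$ after increasing $C$. This completes Theorem 1.

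The sufficient conditions in Corollary 1 follow from the upper bounds. By part (a), consistency always requires $n\to\infty$, so assume this.

If $\log n/\log\log p$ stays bounded along a subsequence, then $\log r\sim\log\log p$ there. Part (b) then keeps $\mathcal R_2$ bounded away from zero.

If $\mathcal R_2=O(n^{-a})$, part (b) forces $r$ eventually to stay below a constant depending on $a$. This says that $n\ge p^{c(a)}$.

If $\liminf\log n/\log p<1$, part (c) applies along a subsequence and keeps $\mathcal R_3$ bounded away from zero. ∎
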